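# A Law of Iterated Logarithm for Multi-Agent Reinforcement Learning on Infinite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed finite network, the known almost sure convergence rates of distributed stochastic approximation do not depend on the graph. We show that on an infinite network the graph determines the rate, and we find that rate exactly. Our agents run nonlinear updates on their own Markov trajectories, with stepsizes $\alpha_n\asymp n^{-\gamma}$, $0<\gamma\le1$. The result classifies all vertex-transitive graphs. The rate is $\alpha_n^{3/4}\sqrt{\ln\sum_{k<n}\alpha_k}$ under linear volume growth, $\alpha_n\ln n$ under quadratic growth, and $\alpha_n(\ln n)^{2/(D+2)}$ under growth of degree $D\ge3$. It is $\alpha_n\ln\ln n$ if and only if the graph has a nonconstant bounded harmonic function, and the constant is then inversely proportional to the entropy of the gossip walk. No network does better. Above dimension two, one formula gives the exact rate, even for directed networks, heterogeneous agents and nondifferentiable drifts. The results apply to distributed TD(0) and Q-learning.

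## 1 Introduction

Does the shape of a network decide how fast its members learn? In Multi-Agent Reinforcement Learning (MARL), each agent improves an estimate using its own experience and averages it with those of its neighbors. Such methods are studied as Distributed Stochastic Approximation (DSA) schemes. Given a countable set $\mathcal V$ of agents and a gossip matrix $W$, agent $i$ updates $x_n(i)\in\mathbb R^d$ by
$$x_{n+1}(i)=\sum_jW_{ij}x_n(j)+\alpha_nF_i(x_n(i),Y_{n+1}(i)),\tag{1}$$
where $(Y_n(i))_n$ is its data stream. Put $t_n=\sum_{k<n}\alpha_k$.

Thoppe and Kumar [1] proved a Law of Iterated Logarithm (LIL) for DSA on finite networks: the error is almost surely (a.s.) $O(\sqrt{\alpha_n\ln t_n})$, whatever the graph. The reason is that a finite network eventually mixes much faster than the algorithm moves, so it behaves like a single agent. An infinite network never reaches this regime, and a large finite one reaches it late. We determine the sample path behavior outside it.

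**Related Work**: The earlier results fall into three groups.

The first concerns finitely many agents. Pelletier [2] proved an LIL for centralized schemes. The paper [1] extends the upper bound to row stochastic gossip, assuming martingale noise and a Jacobian common to all agents. It names agent-dependent Jacobians and distributed Q-learning among its open directions. A central limit theorem for DSA is in [3]. Recent work gives a.s. rates for contractive schemes with Markov noise [4] and an LIL for finite systems of reinforced agents [5].

The second concerns large or infinite graphs. The spectral dimension is known to govern mean square errors in gossip averaging [6] and in decentralized learning [7]. Mean square errors do not determine the pathwise rate. For instance, they have the same order on $\mathbb Z^3$, on $\mathbb Z^4$ and on a regular tree, whereas we find three different a.s. rates.

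The third is mathematically the closest. Hammersley's harness [8] is the linear recursion $x_{n+1}=Wx_n+\text{i.i.d. noise}$ on $\mathbb Z^D$. Toom [9] studied its tails. Ferrari, Fontes, Niederhauser and Vachkovskaia [10] proved deviation bounds, with unspecified constants, at the scales $\ln n$ for $D=2$ and $(\ln n)^{2/(D+2)}$ for $D\ge3$. Our lattice exponents thus have antecedents in that model. To our knowledge, the exact laws below, the classification and the role of entropy are new.

**Key Contributions**:

1. **Exact rates**: Theorem 2.1 gives matching upper and lower a.s. bounds, including the constant, above, at and below dimension two.
2. **Classification**: Theorem 2.2 evaluates the rate on every vertex-transitive graph. It identifies the graphs that attain the universal lower bound $\alpha_n\ln\ln n$.
3. **Drift and Gossip Matrix**: Above dimension two, we need neither a Jacobian nor a doubly stochastic $W$.
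4. **MARL Application**: The results cover TD(0) and Q-learning with Markov data and without projections.

We use several classical devices: the Poisson equation [11], exponential tilting [12], and the $\ell^1+\ell^2$ splitting of weights [13]. In dimension two we adapt the multiscale method for log-correlated fields [14].

**Contents**: Section 2 states the assumptions and results, and Section 3 applies them to MARL. Section 4 derives the results from a few lemmas. Section 5 discusses what remains open. The remaining proofs are in the Appendix.

## 2 Assumptions and Main Result

We make four standing assumptions.

**$\mathcal A_1$. Gossip Matrix**: *$W$ is row stochastic. For some $\omega\in(0,1/2]$, all its diagonal entries and all its nonzero entries are at least $\omega$.*

**$\mathcal A_2$. Data**: *The sequences $(Y_n(i))_{n\ge0}$, $i\in\mathcal V$, are independent, irreducible, aperiodic finite Markov chains, with kernels $P_i$, stationary laws $\mu_i$ and arbitrary initial states. There are finitely many distinct pairs $(P_i,F_i)$. The field $x_0$ is deterministic and bounded.*

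Let $h_i(x)=\sum_y\mu_i(y)F_i(x,y)$.

**$\mathcal A_3$. Drift**: *Each $F_i(\cdot,y)$ is Lipschitz. There are $x_*\in\mathbb R^d$ and a bounded $f:\mathcal V\to\mathbb R^d$ with $h_i(x_*)=((I-W)f)(i)$. There are a norm $|\cdot|$ and constants $a,\epsilon_0>0$ such that*
$$|x-x_*+\epsilon(h_i(x)-h_i(x_*))|\le(1-a\epsilon)|x-x_*|\quad\text{for all }i,\ x\text{ and }\epsilon\in[0,\epsilon_0].$$

If $W$ is finite and irreducible with stationary vector $\pi$, the existence of $f$ is just the equilibrium equation $\sum_i\pi_ih_i(x_*)=0$ of [1]. If the agents are *identical*, meaning that $(P_i,F_i)$ does not depend on $i$, it says that $h(x_*)=0$. We then drop the index $i$.

**$\mathcal A_4$. Stepsize**: *$\alpha_n=\alpha_0(n+1)^{-\gamma}$ with $\alpha_0>0$ and $0<\gamma\le1$. If $\gamma=1$, then $\alpha_0\ge3/a$.*

The noise at equilibrium is $g_i(y)=F_i(x_*,y)-h_i(x_*)$. Let $\lambda_i(z)$ be the logarithm of the Perron eigenvalue of the matrix $P_i(y,y')e^{\langle z,g_i(y')\rangle}$. Its Hessian $\Sigma_i=\nabla^2\lambda_i(0)$ is the asymptotic covariance of the noise.

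Fix an agent $o$ and a vector $v$ with $v^\top\Sigma_iv>0$ for all $i$. Let $g_i^+$ be the largest average of $\langle v,g_i\rangle$ around a cycle of the transition graph of $P_i$. Define
$$\mathrm{err}_n=\langle v,x_n(o)-x_*\rangle,\qquad p_s(j)=W^s(o,j),$$
$$R_n=\inf_{\theta>0}\frac1\theta\Big[\ln n+\sum_{0\le s<n^\gamma}\sum_j\lambda_j(\theta p_s(j)v)\Big].$$
Write $\mathcal B(r)$ for the ball of radius $r$ around $o$. We measure the dimension of the network by the bound
$$Q_s:=\sup_i\sum_jW^s(i,j)^2\le K(s+1)^{-\nu/2},\qquad s\ge0.\tag{2}$$
Every network satisfies (2) with $\nu=0$.

**Theorem 2.1 (Main Result: Exact Law).** *Suppose $\mathcal A_1,\dots,\mathcal A_4$ hold. The following are true a.s.*

*(a) If (2) holds with $\nu>2$, then*
$$\limsup_n\frac{\mathrm{err}_n}{\alpha_nR_n}=1.$$

*(b) Let the agents be identical and $W$ symmetric. Suppose (2) holds with $\nu=2$, that $p_s(o)\sim\kappa/s$ with $\kappa>0$, and that $|\mathcal B(r)|=O(r^2)$. Then*
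$$\limsup_n\frac{\mathrm{err}_n}{\alpha_n\ln n}=\sqrt{\kappa\gamma\,v^\top\Sigma v}.$$

*(c) Let the agents be identical and $W$ symmetric. Suppose (2) holds with $0\le\nu<2$ and $p_{2s}(o)\asymp(s+1)^{-\nu/2}$. Suppose also that, for some matrix $A$ and $\eta\in(0,1]$,*
$$h(x)=-A(x-x_*)+O(|x-x_*|^{1+\eta})\quad\text{as }x\to x_*.\tag{3}$$
*Put $\Psi_{k,n}=\prod_{l=k+1}^{n-1}(I-\alpha_lA)$ and $\sigma_n^2=\sum_{k<n}\alpha_k^2\,p_{2(n-1-k)}(o)\,v^\top\Psi_{k,n}\Sigma\Psi_{k,n}^\top v$. Then $\sigma_n\asymp\alpha_n^{1/2+\nu/4}$ and*
$$\limsup_n\frac{\mathrm{err}_n}{\sigma_n\sqrt{2\ln t_n}}=1.$$

*(d) On every network, $\limsup_n|\mathrm{err}_n|/(\alpha_n\ln\ln n)$ is at least a positive deterministic constant.*

Now let $\mathcal G$ be a connected, locally finite, vertex-transitive graph with at least one edge. Let each agent keep weight $1/2$ and divide the rest equally among its neighbors. Either $|\mathcal B(r)|\asymp r^D$ for an integer $D\ge0$, or the growth is superpolynomial. The *Avez entropy*
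$$\mathfrak h=\lim_{s\to\infty}-\frac1s\sum_jp_s(j)\ln p_s(j)$$
is positive exactly when $\mathcal G$ has a nonconstant bounded harmonic function. References are given in Section 4.2.

**Theorem 2.2 (Classification).** *Consider identical agents on $\mathcal G$ under $\mathcal A_2,\mathcal A_3,\mathcal A_4$. If $D\le1$, assume (3) as well. Then the following holds a.s.*

| Growth of $\mathcal G$ | Rate $r_n$ | $\limsup_n\mathrm{err}_n/r_n$ |
|---|---|---|
| $D=0$ (finite) | $\sqrt{\alpha_n\ln t_n}$ | positive and finite |
| $D=1$ | $\alpha_n^{3/4}\sqrt{\ln t_n}$ | positive and finite |
| $D=2$ | $\alpha_n\ln n$ | $\sqrt{\kappa\gamma\,v^\top\Sigma v}$, with $\kappa=\lim_s sp_s(o)$ |
| $D\ge3$ | $\alpha_n(\ln n)^{2/(D+2)}$ | positive and finite |
| superpolynomial | $\alpha_n\ln\ln n$ | $g^+/\mathfrak h$, read as $\infty$ if $\mathfrak h=0$ |

*In the last row, Theorem 2.1(a) applies with $R_n=(\ln n)^{o(1)}$, also when $\mathfrak h=0$. On $\mathbb Z^D$ with $D\ge3$, the constant is*
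$$\Big(1+\frac D2\Big)\Big(\frac{2\mathcal J}D\Big)^{D/(D+2)},\qquad \mathcal J=\int_0^\infty\!\!\int_{\mathbb R^D}\lambda(\mathsf n_t(z)v)\,dz\,dt,$$
*where $\mathsf n_t$ is the centered Gaussian density with covariance $tI/(2D)$.*

**Remark 2.3.** The constant depends on different features of the problem in each regime. Below dimension two it involves the Jacobian and the covariance. At dimension two the Jacobian disappears. On higher-dimensional lattices the whole function $\lambda$ matters. Under positive entropy only the extreme cycle matters, and its probability does not. Since the admissible vectors $v$ span $\mathbb R^d$, the orders in the table also hold for $|x_n(o)-x_*|$.

**Remark 2.4 (Large finite networks).** The proof of (a) gives a uniform statement. For each $\epsilon>0$ there are $\beta>0$ and $N_0$ such that
$$\mathbb P\Big(\Big|\max_{N\le n<2N}\frac{\mathrm{err}_n}{\alpha_nR_n}-1\Big|>\epsilon\Big)\le N^{-\beta},\qquad N\ge N_0.$$
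This uses (2) only for $s\le2N$, and $\beta,N_0$ depend on the network only through $\omega,K,\nu,\sup|f|$. For example, on a symmetric expander, $Q_s\le|\mathcal V|^{-1}+e^{-cs}$. The statement then applies whenever $|\mathcal V|\ge N^{1+c'}$, for any fixed $c'>0$, and $R_n\asymp\ln\ln n$ by (6) and (7) below.

## 3 Application to Reinforcement Learning

**Setup**: Each agent interacts with its own copy of a finite Markov decision process, with reward $r$ and discount factor $\bar\gamma<1$. It follows a fixed policy whose state chain is irreducible and aperiodic. The observed transitions $Y=(\mathsf s,\mathsf a,\mathsf s')$ then satisfy $\mathcal A_2$. In the application in [1], all agents see the same samples. Here the samples are independent, which is what allows gossip to reduce the noise.

**Objective and Algorithm**: To evaluate the policy with linearly independent features $\phi$, distributed TD(0) uses (1) with
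$$F(x,Y)=\big(r(Y)+\bar\gamma\langle\phi(\mathsf s'),x\rangle-\langle\phi(\mathsf s),x\rangle\big)\phi(\mathsf s).$$
To learn the optimal action values, distributed Q-learning uses
$$F(x,Y)=\big(r(Y)+\bar\gamma\max_{\mathsf a'}x(\mathsf s',\mathsf a')-x(\mathsf s,\mathsf a)\big)\mathbf e_{\mathsf s,\mathsf a}.$$

**Analysis**: For TD(0), $h(x)=-A(x-x_*)$ with $A+A^\top$ positive definite [15]. Hence (3) holds, and so does $\mathcal A_3$ in the Euclidean norm. All of Theorem 2.2 applies.

The agents may also have different rewards, arranged periodically on $\mathbb Z^D$ with $D\ge3$. Let $x_*$ be the TD solution for the average reward. The Poisson equation on the period torus supplies $f$, so Theorem 2.1(a) applies.

For Q-learning, suppose every state-action pair has stationary probability at least $\mu_{\min}>0$. The Bellman operator is a $\bar\gamma$-contraction in the maximum norm. So $\mathcal A_3$ holds in that norm, with $a=(1-\bar\gamma)\mu_{\min}$ and $\epsilon_0=1$. Theorem 2.2 therefore applies on every graph of superlinear growth, even if optimal actions are tied. If they are unique, then $h$ is affine near $x_*$, and the first two rows apply too.

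## 4 Theoretical Analysis: Proof of the Main Result

Take $x_*=0$, and let $\mathcal F_n$ be generated by all data up to time $n$. The letters $c,C$ denote positive constants that may change from line to line. "W.h.p." means with probability $1-O(n^{-2})$.

Let $\hat g_j-P_j\hat g_j=g_j$ with $\mu_j(\hat g_j)=0$, and put $\bar g_j=P_j\hat g_j$. Then $M_k(j)=\hat g_j(Y_k(j))-\bar g_j(Y_{k-1}(j))$ is a bounded martingale difference, and
$$g_j(Y_k(j))=M_k(j)+\bar g_j(Y_{k-1}(j))-\bar g_j(Y_k(j)).\tag{4}$$

In dimension at least two, the largest errors come from bursts of noise that are too short for the drift to act on. To express this, fix $\delta\in(0,\gamma)$. For large $N$ and $N\le n<2N$, define
$$S=\lceil N^{\gamma-\delta}\rceil,\qquad X_n=\sum_{s<S}\sum_jp_s(j)\langle v,M_{n-s}(j)\rangle.$$

**Lemma 4.1 (Localization).** *In case (a), for each $\epsilon>0$, w.h.p. $|\mathrm{err}_n/\alpha_n-X_n|\le\epsilon R_N$. In case (b), w.h.p. this difference is at most $C\sqrt\delta\ln N$, with $C$ independent of $\delta$.*

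**Lemma 4.2 (Extremes).** *Let $\epsilon\in(0,1)$ and $X^*=\max_{N\le n<2N}X_n$. The following bounds on $X^*$ hold with probability $1-O(N^{-c})$.*

*In case (a), if $\gamma-\delta<\epsilon/8$, then $|X^*/R_N-1|\le2\epsilon$. Also, $R_n/R_N\to1$ uniformly over $N\le n<2N$.*

*In case (b), if $\delta=\gamma/m$ for an integer $m\ge3$, then $|X^*/\ln N-\sqrt{\kappa\gamma v^\top\Sigma v}|\le C(\epsilon+m^{-1/2})$, with $C$ independent of $\epsilon$ and $m$.*

*Proof of Theorem 2.1.* By a union bound, Lemma 4.1 holds for all $n\in[N,2N)$ simultaneously with probability $1-O(1/N)$. Combine it with Lemma 4.2 and apply the Borel–Cantelli lemma along $N=2^\ell$. Letting $\epsilon\to0$ and $m\to\infty$ proves (a) and (b). The same two estimates give Remark 2.4. Parts (c) and (d) are proved in Sections 6.5 and 6.6. ∎

### 4.1 Extremes of the local sum $X_n$

For $u\ge0$, write $\lambda_j(u)$ for $\lambda_j(uv)$. This function is smooth and convex, with $\lambda_j(0)=\lambda_j'(0)=0<\lambda_j''(0)$.

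Any path of the chain splits into cycles and a bounded remainder. So the sum of $\langle v,g_j\rangle$, or of $\langle v,M_k(j)\rangle$, over $l$ consecutive steps is at most $g_j^+l+C$. Repeating the best cycle for $l$ steps has probability at least $e^{-Cl}$. Thus $g_j^+u-C\le\lambda_j(u)\le g_j^+u$, and consequently
$$\lambda_j'(u)\uparrow g_j^+>0,\qquad\lambda_j'(u)\asymp u\wedge1,\qquad I_j(u):=u\lambda_j'(u)-\lambda_j(u)\asymp(u\wedge1)^2.\tag{5}$$
The function $I_j$ is nondecreasing.

Call a pair $(s,j)$ a *cell*, and $s$ its *lag*. For $J\subset\mathcal V$ and an integer $S'$, set $w_s(j)=p_s(j)\mathbf 1\{0\le s<S',\,j\in J\}$ and
$$X_n^w=\sum_{s,j}w_s(j)\langle v,M_{n-s}(j)\rangle,\quad\Lambda(\theta)=\sum_{s,j}\lambda_j(\theta w_s(j)),\quad R^w(L)=\inf_{\theta>0}\frac{L+\Lambda(\theta)}\theta.$$
Since $\lambda_j(u)\ge(g_j^+u-C)_+$, any set $\mathcal C$ of at most $cL$ cells satisfies
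$$R^w(L)\ge\sum_{(s,j)\in\mathcal C}g_j^+w_s(j).\tag{6}$$
The support of $p_s$ has at most $\omega^{-s}$ points. Hence $R^w(L)\ge c\ln L$ when $J=\mathcal V$, $L$ is large and $S'\ge L$.

The next lemma says that the Chernoff bound locates the quantiles of $X_n^w$ exactly.

**Lemma 4.3 (Sharp Tails).** *Fix $c_0>0$ and $\epsilon\in(0,1)$. Let $N^{c_0}\le S'\le N\le n$ and $c_0\ln N\le L\le\ln N$. Assume (2), and that either*

*(i) $\nu>2$ and $J=\mathcal V$, or*

*(ii) $\nu=2$, the agents are identical, and $\|w\|_2^2\ge c_0\ln N$.*

*For large $N$, the infimum in $R=R^w(L)$ is attained at some $\theta\le CL$, and*
$$\mathbb P(X_n^w\ge(1+\epsilon)R\mid\mathcal F_{n-S'})\le e^{-(1+\epsilon/2)L},$$
$$\mathbb P(X_n^w\ge(1-\epsilon)R\mid\mathcal F_{n-S'})\ge e^{-(1-\epsilon/4)L}.$$
*Under (ii), $R\sim\|w\|_2\sqrt{2L\,v^\top\Sigma v}$.*

**Lemma 4.4 (Selection).** *Let $A_n\in\mathcal F_n$ be events with $\mathbb P(A_n\mid\mathcal F_{n-S'})\ge p$, and let $\mathcal I$ be a finite deterministic set of times. With probability at least $1-8S'/(p|\mathcal I|)$, at least $p|\mathcal I|/2$ of the events $A_n$, $n\in\mathcal I$, occur.*

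*Proof.* The variables $p\mathbf 1_{A_n}/\mathbb P(A_n\mid\mathcal F_{n-S'})$ are at most $\mathbf 1_{A_n}$. They have mean $p$ and variance at most $p$, and they are uncorrelated at distance $S'$ or more. Apply Chebyshev's inequality to their sum. ∎

*Proof of Lemma 4.2.* In case (a), take $J=\mathcal V$, $S'=S$ and $L=\ln N$. Insert the optimal $\theta\le CL$ for $R^w(L)$ into the definition of $R_n$. Since $\lambda_j(u)\le Cu^2$,
$$R^w(L)\le R_n\le(1+o(1))R^w(L)+CLS^{1-\nu/2}.$$
So $R_n\sim R^w(L)$ uniformly. Lemma 4.3 and a union bound give the upper bound on $X^*$. Lemma 4.4 with $p=N^{-1+\epsilon/4}$ gives the lower bound.

In case (b), $\sum_jp_s(j)^2=p_{2s}(o)\sim\kappa/(2s)$. The upper bound again follows from Lemma 4.3 and a union bound.

For the lower bound, we divide the agents into annuli. Let $S_\ell=\lceil N^{\ell\gamma/m}\rceil$ and $r_\ell=\sqrt{S_\ell}\ln N$ for $1\le\ell<m$, so that $S_{m-1}=S$. We claim that, for any $S'\ge S_\ell$,
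$$\sum_{s<S'}\sum_{j\in\mathcal B(r_\ell)}p_s(j)^2=\frac\kappa2\ln S_\ell+o(\ln N).$$
The Carne–Varopoulos bound [16] gives $p_s(j)\le2e^{-\operatorname{dist}(o,j)^2/(2s)}$. So cells outside the ball with $s<S_\ell$ contribute $o(1)$, which proves "$\ge$". For "$\le$", lags $s\le r_\ell^2$ contribute at most $(\kappa/2+o(1))\ln r_\ell^2$. Symmetry and Cauchy–Schwarz give $p_s(j)\le C/s$, so the other lags contribute at most $Cr_\ell^2\sum_{s>r_\ell^2}s^{-2}\le C$.

For $2\le\ell<m$, let $w^\ell$ be the weights with $J=\mathcal B(r_\ell)\setminus\mathcal B(r_{\ell-1})$ and $S'=S_\ell$. By the claim, $\|w^\ell\|_2^2\sim\kappa\gamma\ln N/(2m)$. With $L=(\ln N)/m$, Lemma 4.3 gives
$$R^{w^\ell}(L)\sim m^{-1}\sqrt{\kappa\gamma\,v^\top\Sigma v}\,\ln N.$$
Start from $\mathcal I_m=[N,2N)$, and define successively
$$\mathcal I_\ell=\{n\in\mathcal I_{\ell+1}:X_n^{w^\ell}\ge(1-\epsilon)R^{w^\ell}(L)\}.$$
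The annuli are disjoint, so $\mathcal I_{\ell+1}$ is independent of the process $X^{w^\ell}$. We may therefore apply Lemma 4.4 with $p=N^{-(1-\epsilon/4)/m}$.

By downward induction, $|\mathcal I_\ell|\ge N(p/2)^{m-\ell}$. Indeed, at each step $p|\mathcal I_{\ell+1}|\ge cN^{\ell/m+\epsilon/(4m)}$ and $S_\ell\le2N^{\ell/m}$. So the step fails with probability $O(N^{-\epsilon/(4m)})$.

Thus $\mathcal I_2$ is nonempty, and at any time in it all $m-2$ annuli exceed their thresholds. The weights of $X_n-\sum_\ell X_n^{w^\ell}$ have squared norm at most $C(\ln N)/m$. By Azuma's inequality, this remainder is w.h.p. at most $Cm^{-1/2}\ln N$ in absolute value. The lower bound follows. ∎

### 4.2 Evaluation of the rate $R_n$

We use the following published facts about the graphs of Theorem 2.2.

- Either $|\mathcal B(r)|\asymp r^D$ for an integer $D$, or $|\mathcal B(r)|\ge c_Dr^D$ for every $D$. This is the Gromov–Trofimov theorem [17, §5].
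- In the first case, $p_s(o)\asymp(s+1)^{-D/2}$, and $p_s$ gives mass at least $1/2$ to $\mathcal B(C\sqrt s)$. In the second, $p_s(o)$ decays faster than every power. These are the heat kernel bounds of Varopoulos and of Hebisch and Saloff-Coste [17, §14].
- If $D=2$, a group of automorphisms isomorphic to $\mathbb Z^2$ acts with finitely many orbits [18]. The local limit theorem for periodic walks [19] then gives $p_s(o)\sim\kappa/s$.
- For the walk $(\zeta_s)$ with kernel $W$ started at $o$, we have $-s^{-1}\ln p_s(\zeta_s)\to\mathfrak h$ in probability. Moreover, $\mathfrak h>0$ if and only if there is a nonconstant bounded harmonic function [20].

*Proof of Theorem 2.2.* Here $Q_s=p_{2s}(o)$. The first three rows follow from Theorem 2.1(b) and (c). For the other rows, part (a) applies, and it remains to estimate $R_n$.

Put $L=\ln n$. Use $\lambda(u)\le g^+u$ for lags below $T$, and $\lambda(u)\le Cu^2$ for the other lags. Optimizing over $\theta$ gives
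$$R_n\le g^+T+C\Big(L\sum_{T\le s<n^\gamma}Q_s\Big)^{1/2}.\tag{7}$$

*Polynomial growth.* Take $T=\lfloor c_1L^{2/(D+2)}\rfloor$ with $c_1$ small. Then (7) gives $R_n\le CT$. There are at most $CT^{1+D/2}$ cells with $s<T$ and $j\in\mathcal B(C\sqrt T)$, and their total weight is at least $T/2$. So (6) gives $R_n\ge cT$.

*The constant on $\mathbb Z^D$.* The optimal $\theta$ is at most $CL$, and it tends to infinity because $L/\theta\le R_n$. For any $\theta\to\infty$ with $\theta\le CL$, put $T=\theta^{2/D}$.

Lags below $\epsilon T$ contribute $O(\epsilon\theta T)$ to $\Lambda(\theta)$. Lags above $T/\epsilon$ contribute $O(\epsilon^{D/2-1}\theta T)$. Among the remaining lags, cells with $|j|>\sqrt T/\epsilon^2$ contribute $O(\epsilon^2\theta T)$, by Chebyshev's inequality. On all other cells, the local central limit theorem gives $\theta p_s(j)=\mathsf n_{s/T}(j/\sqrt T)+o(1)$ uniformly.

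Riemann summation therefore gives $\Lambda(\theta)\sim\mathcal J\theta^{1+2/D}$. Minimizing $L/\theta+\mathcal J\theta^{2/D}$ yields the stated constant.

*Superpolynomial growth, lower bound.* By (7), $R_n=L^{o(1)}$. Let $T=\lfloor\ln L/(\mathfrak h+2\epsilon)\rfloor$, and consider the cells with $s<T$ and $p_s(j)\ge e^{-(\mathfrak h+\epsilon)T}$. There are at most $Te^{(\mathfrak h+\epsilon)T}=o(L)$ of them. By the last fact above, their total weight is $(1-o(1))T$. So (6) gives $\liminf R_n/\ln L\ge g^+/\mathfrak h$, including when $\mathfrak h=0$.

*Upper bound when $\mathfrak h>0$.* Choosing $\theta=L$ gives
$$R_n\le1+\sum_s\sum_jp_s(j)\min\{g^+,CLp_s(j)\}.\tag{8}$$
Let $T=\lceil(1+2\epsilon)\ln L/\mathfrak h\rceil$. Write $W^T=W_1+W_2$, where $W_1$ keeps the entries that exceed $L^{-1-\epsilon}$. By transitivity, all rows of $W_1$ have the same sum $\delta_L$. By the last fact above, $\delta_L\to0$. For $kT\le s<(k+1)T$,
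$$W^s=W_1^kW^{s-kT}+\sum_{l<k}W_1^lW_2W^{s-(l+1)T}.$$
The first term has row sums $\delta_L^k$. Since $W$ is doubly stochastic, the entries of the second are at most $2L^{-1-\epsilon}$ for large $L$. Hence the set where $p_s>4L^{-1-\epsilon}$ has $p_s$-mass at most $2\delta_L^k$. So lag $s$ contributes at most $C(\delta_L^k+L^{-\epsilon})$ to (8).

It follows that the lags $T\le s\le L^{\epsilon/2}$ contribute $o(T)$ in total. Larger lags contribute at most $CL\sum_{s>L^{\epsilon/2}}Q_s=o(1)$. Lags below $T$ contribute at most $g^+T$. Letting $\epsilon\to0$ gives $R_n\sim(g^+/\mathfrak h)\ln\ln n$. ∎

## 5 Discussion

The pathwise rate of (1) on a vertex-transitive network is decided by its volume growth and its entropy. The graph-independent rate of [1] is the first row of this classification. At the other end, positive entropy characterizes the graphs that attain the best possible order, $\alpha_n\ln\ln n$.

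We assume finite-state data, independent streams and a global contraction, so our results do not subsume the local, finite-moment theorem of [1]. Unbounded noise should change the rates above dimension two, as it does for the harness [9, 10]. Exact laws also remain open for directed networks of dimension at most two, and for rewards that vary randomly from agent to agent.

## References

1. G. Thoppe and B. Kumar. A law of iterated logarithm for multi-agent reinforcement learning. NeurIPS, 2021. arXiv:2110.15092.
2. M. Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. *Stochastic Process. Appl.* 78, 1998.
3. G. Morral, P. Bianchi and G. Fort. Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks. arXiv:1410.6956.
4. X. Liu, Z. Xie and S. Zhang. Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift. arXiv:2605.07104.
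5. Y. Dahiya, G. Kaur and N. Sahasrabudhe. Interacting stochastic systems with agent-based sampling and connection-based reinforcement. arXiv:2610.13884.
6. R. Berthier, F. Bach and P. Gaillard. Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. *SIAM J. Math. Data Sci.* 2, 2020.
7. T. Vogels, H. Hendrikx and M. Jaggi. Beyond spectral gap: the role of the topology in decentralized learning. arXiv:2206.03093.
8. J. M. Hammersley. Harnesses. *Proc. Fifth Berkeley Symposium*, vol. III, 1967.
9. A. Toom. Tails in harnesses. *J. Stat. Phys.* 88, 1997.
10. P. A. Ferrari, L. R. G. Fontes, B. Niederhauser and M. Vachkovskaia. The serial harness interacting with a wall. *Stochastic Process. Appl.* 114, 2004.
11. A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
12. A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.
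13. S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109, 1990.
14. N. Kistler. Derrida's random energy models. *Lecture Notes in Math.* 2143, 2015.
15. J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.
16. R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
17. W. Woess. *Random Walks on Infinite Graphs and Groups*. Cambridge University Press, 2000.
18. N. Seifter and V. I. Trofimov. Automorphism groups of graphs with quadratic growth. *J. Combin. Theory Ser. B* 71, 1997.
19. A. Krámli and D. Szász. Random walks with internal degrees of freedom I: local limit theorems. *Z. Wahrsch. Verw. Gebiete* 63, 1983.
20. V. A. Kaimanovich and W. Woess. Boundary and entropy of space homogeneous Markov chains. *Ann. Probab.* 30, 2002.
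21. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## 6 Appendix - Proofs

Assume (2) for some $\nu\ge0$, and put
$$\rho_n^2=\alpha_n^2\sum_{0\le s<n^\gamma}(s+1)^{-\nu/2}.$$
For a random field $u$, let $\|u\|_q=\sup_i\|u(i)\|_{L^q}$, and let $|u|$ be the field of norms. For a deterministic array, $\|\cdot\|_2$ is the $\ell^2$ norm.

Call a sequence *negligible* if, for some $\beta>0$ and all $q\ge2$, its $L^q$ norm is at most $C_qn^{-\beta}\rho_n$. By Markov's inequality, a negligible term is at most $\rho_n$ w.h.p.

### 6.1 Basic Estimates

**Weights.** Choose $n_0\ge1$ with $\alpha_{n_0}\le\omega\min\{\epsilon_0,1/(2a)\}$. For a sequence of fields $u$, define
$$c_{k,n}=\alpha_k\prod_{l=k+1}^{n-1}(1-a\alpha_l),\qquad(\mathcal Tu)_n=\sum_{k=n_0}^{n-1}c_{k,n}W^{n-1-k}u_k.$$
Thus $(\mathcal Tu)_{n+1}=(1-a\alpha_n)W(\mathcal Tu)_n+\alpha_nu_n$. With lag $s=n-1-k$ and $\hat c_s=\alpha_ne^{-c\alpha_ns}$, we have
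$$c_{k,n}\le C(k/n)^2\hat c_s,\qquad|c_{k+1,n}-c_{k,n}|\le C\alpha_kc_{k,n}.\tag{9}$$
For $\gamma=1$, the first bound uses $a\alpha_0\ge3$. For $\gamma<1$, it is immediate when $k\ge n/2$. When $k<n/2$, the factor $e^{-a\alpha_ns/2}$ is smaller than any power of $n$. The second bound follows by taking the ratio of consecutive weights.

The factor $(k/n)^2$ absorbs the ratios $\alpha_k/\alpha_n$ and $\rho_k/\rho_n$, each of which is at most $n/k$. We also use
$$\sum_s\hat c_s\le C,\quad\sum_s\hat c_s^2\le C\alpha_n,\quad\sum_s\frac{\hat c_s}{\sqrt{s+1}}\le C\sqrt{\alpha_n},\quad\sum_{s<n}\hat c_s^2Q_s\le C\rho_n^2.$$

**Regularity in time.** Write $W=\omega I+(1-\omega)\tilde W$, with $\tilde W$ stochastic. Then $W^s$ is a mixture of the powers $\tilde W^k$, with Binomial$(s,1-\omega)$ weights. The ratio of the binomial weights for $s+1$ and $s$ is $\omega(s+1)/(s+1-k)$. Binomial concentration gives, for every $\epsilon>0$,
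$$\|W^{s+1}-W^s\|_{\infty\to\infty}\le\frac C{\sqrt{s+1}},\qquad\sum_j\big(|p_{s+1}(j)-p_s(j)|-\epsilon p_s(j)\big)_+\le C_\epsilon e^{-c_\epsilon s}.\tag{10}$$

**Concentration.** Let $u_j$ be uniformly bounded functions with $\mu_j(u_j)=0$. Let $z_k(j)$ be deterministic, finitely supported, and zero for $k\le k_0$. Conditionally on $\mathcal F_{k_0}$,
$$\Big\|\sum_{k,j}z_k(j)u_j(Y_k(j))\Big\|_{L^q}\le C\sqrt q\,\|z\|_2+C\max_k\sum_j|z_k(j)|.\tag{11}$$
Indeed, geometric ergodicity bounds the mean by the last term. It also bounds the $k$-th Doob increment for agent $j$ by $C\sum_{l\ge k}|z_l(j)|e^{-c(l-k)}$. By Young's inequality, the squares of these bounds sum to at most $C\|z\|_2^2$. Azuma's inequality and independence give (11). Likewise, $\sum z_k(j)M_k(j)$ is centered and sub-Gaussian at scale $C\|z\|_2$.

**Change of measure.** Write $M_k(j)=M_j(Y_{k-1}(j),Y_k(j))$. By (4), the matrix $P_j(y,y')e^{\langle z,M_j(y,y')\rangle}$ has Perron eigenvalue $e^{\lambda_j(z)}$. Let $\varphi_{j,z}$ be its right eigenvector with $\mu_j(\varphi_{j,z})=1$. It is smooth in $z$, and $\varphi_{j,0}=1$.

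Differentiate the eigenvalue equation at $0$. Since $M$ is a martingale difference, $\nabla_z\varphi_{j,0}$ is $P_j$-harmonic. It has mean zero, so it vanishes. Hence $|\nabla_z\ln\varphi_{j,z}|\le C|z|$ on bounded sets.

Given bounded, finitely supported, deterministic vectors $z_k(j)$ that vanish for $k\le k_0$, let chain $j$ use at step $k$ the kernel
$$P_{j,z}(y,y')=P_j(y,y')e^{\langle z,M_j(y,y')\rangle-\lambda_j(z)}\frac{\varphi_{j,z}(y')}{\varphi_{j,z}(y)},\qquad z=z_k(j).$$
Call the resulting law $\tilde{\mathbb P}$. Put $E(z)=\sum_{k,j}(|z_k(j)|\vee|z_{k+1}(j)|)\,|z_{k+1}(j)-z_k(j)|$. Pairing consecutive eigenvector factors gives, with a deterministic error bound,
$$\ln\frac{d\tilde{\mathbb P}}{d\mathbb P}=\sum\big(\langle z,M\rangle-\lambda_j(z)\big)+O(E(z)).\tag{12}$$
The likelihood ratio has conditional mean one, so
$$\ln\mathbb E\big[e^{\sum\langle z,M\rangle}\mid\mathcal F_{k_0}\big]=\sum\lambda_j(z)+O(E(z)).\tag{13}$$

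### 6.2 Moment Bounds and Domination

Decompose
$$F_i(x,y)=b_i+g_i(y)+\bar h_i(x)+G_i(x,y),\qquad b_i=h_i(0),\quad\bar h_i=h_i-b_i.$$
The function $G_i$ is Lipschitz in $x$, vanishes at $x=0$, and has $\mu_i$-mean zero. For a sequence of fields $e$, let $G(e)_k(i)=G_i(e_k(i),Y_{k+1}(i))$.

**Lemma 6.1.** *Let $e$ be adapted and $0<\beta\le\gamma/2$. Suppose $\|e_k\|_q\le B\rho_k$ for $k\le n$, and $\|e_{k+1}-e_k\|_q\le Bk^{-\beta}\rho_k$ for $k<n$. Then $\|(\mathcal TG(e))_n\|_q\le C_qBn^{-\beta}\rho_n$.*

*Proof.* Suppress the agent index. Let $U=\sum_{l\ge0}P^lG$, so that $U-PU=G$. This function is Lipschitz in $x$ and vanishes at $0$. With $u_k=PU(e_k,Y_k)$,
$$G(e)_k=[U(e_k,Y_{k+1})-u_k]+[u_k-u_{k+1}]+[u_{k+1}-PU(e_k,Y_{k+1})].$$
The first bracket is a martingale difference. By Burkholder's inequality, it contributes at most $C_qB\rho_n(\sum\hat c_s^2)^{1/2}$. By summation by parts, (9) and (10), the second contributes at most
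$$CB\rho_n\Big[\alpha_n+\sum_s\hat c_s\big(\alpha_n+(s+1)^{-1/2}\big)\Big].$$
Both bounds are at most $C_qB\sqrt{\alpha_n}\rho_n$. The third bracket is $O(|e_{k+1}-e_k|)$ and contributes at most $CBn^{-\beta}\rho_n$. ∎

Let $Z=\mathcal T(b+g)$, where $g_k(i)=g_i(Y_{k+1}(i))$. Since $b=(I-W)f$, summation by parts and (9) give $(\mathcal Tb)_n=O(\alpha_n)$. Then (11) gives $\|Z_n\|_q\le C_q\rho_n$.

Define $\Phi_{k,n}=\alpha_k(I+W)\prod_{l=k+1}^{n-1}(W-a\alpha_lI)$. This matrix is nonnegative, with row sums $2c_{k,n}$.

**Lemma 6.2.** *Let $e=x-Z$. For every $q\ge2$, we have $\|x_n\|_q\le C_q\rho_n$ and $\|e_{n+1}-e_n\|_q\le C_q\sqrt{\alpha_n}\rho_n$. Moreover,*
$$|e_n|\le C\sum_{k=n_0}^{n-1}\Phi_{k,n}|Z_k|+\text{a negligible term}.\tag{14}$$

*Proof.* Let $B_n=1+\max_{n_0\le k\le n}\|e_k\|_q/\rho_k$. It is finite because the $F_i$ have linear growth. We have
$$e_{n+1}=(1-a\alpha_n)We_n+\alpha_nu_n,\qquad u_n=\bar h(x_n)+G(x)_n+aWx_n,$$
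and $\|u_n\|_q\le C_qB_n\rho_n$. Thus $e_n=(\mathcal Tu)_n+O(\alpha_nn^{-2})$. Also,
$$(\mathcal Tu)_{n+1}-(\mathcal Tu)_n=\alpha_nu_n+\sum_kc_{k,n}\big[(1-a\alpha_n)W-I\big]W^{n-1-k}u_k.$$
By (9) and (10), $\|e_{n+1}-e_n\|_q\le C_qB_n\sqrt{\alpha_n}\rho_n$. Lemma 6.1 shows that $\Delta=\mathcal TG(e)$ satisfies $\|\Delta_n\|_q\le C_qB_n\sqrt{\alpha_n}\rho_n$.

The field $\chi=e-\Delta$ obeys
$$\chi_{n+1}=W\chi_n+\alpha_n\big[\bar h(x_n)+G(x)_n-G(e)_n+aW(Z_n+\Delta_n)\big].$$
Applying $\mathcal A_3$ with $\epsilon=\alpha_n/W_{ii}$ gives $|W_{ii}x+\alpha_n\bar h_i(x)|\le(W_{ii}-a\alpha_n)|x|$. Together with the Lipschitz bounds, this yields
$$|\chi_{n+1}|\le(W-a\alpha_nI)|\chi_n|+C\alpha_n(I+W)(|Z_n|+|\Delta_n|).$$
Iterating,
$$|e_n|\le|\Delta_n|+C\alpha_nn^{-2}+C\sum_k\Phi_{k,n}(|Z_k|+|\Delta_k|).$$
Hence $\|e_n\|_q/\rho_n\le C_q(1+B_n\sqrt{\alpha_n})$. Since $\alpha_n\to0$, the sequence $B_n$ is bounded. All three assertions follow. ∎

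### 6.3 Proof of Lemma 4.3

**The optimal tilt.** The derivative of $(L+\Lambda(\theta))/\theta$ has the sign of $\sum I_j(\theta w)-L$. This expression is nondecreasing and equals $-L$ at $0$. We show that it is positive at some $\theta_1\le CL$.

Under (i), let $\pi_s=p_s(\zeta_s)$, where $\zeta$ is the walk with kernel $W$ started at $o$. Then $\pi_0=1$ and $\pi_{s+1}\ge\omega\pi_s$. For $\theta_1=C_1L$, Markov's inequality gives $\mathbb P(\pi_{S'-1}>1/\theta_1)\le\theta_1Q_{S'-1}\le1/2$. So, with probability at least $1/2$, some $\pi_s$ with $s<S'$ lies in $[\omega/\theta_1,1/\theta_1]$. Therefore
$$\sum(\theta_1w\wedge1)^2\ge\theta_1^2\,\mathbb E\sum_{s<S'}\pi_s\mathbf 1\{\pi_s\le1/\theta_1\}\ge\omega\theta_1/2.$$
By (5), a large $C_1$ suffices.

Under (ii), $\|w\|_2^2\asymp L$. For fixed $\theta_1$, cells with $w>1/\theta_1$ have bounded lag, by (2). So $\sum(\theta_1w\wedge1)^2=\theta_1^2\|w\|_2^2-O(1)$, and the minimizer lies between two positive constants. Since $\sum w^3\le\sum Q_s^{3/2}\le C$, we have $\Lambda(\theta)=\frac12\theta^2\|w\|_2^2\,v^\top\Sigma v+O(1)$ for bounded $\theta$. This gives the stated asymptotic for $R$.

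In both cases, the minimizer $\theta$ satisfies
$$L=\sum I_j(\theta w)\asymp\sum(\theta w\wedge1)^2,\qquad R=\sum w\lambda_j'(\theta w)\asymp\sum w(\theta w\wedge1),\qquad L\le\theta R.\tag{15}$$
Also $R\to\infty$ and $\|w\|_2=o(R)$; under (i), this follows from (6) and $\|w\|_2\le C$.

**Capping the tilt.** Choose $z_*\ge1$ such that $\lambda_j'(z_*)\ge(1-\epsilon/4)g_j^+$ for all $j$, and set $z=(\theta w)\wedge z_*$. Constants may now depend on $z_*$. By (15), $\sum z^2\le CL$ and $\sum zw\le CR$.

Let primes denote values at the next lag for the same agent. Put $\bar z=z\vee z'$ and $\bar w=w\vee w'$. Summing over agents and over $-1\le s<S'$, we claim that
$$E_1:=\sum\bar z|w-w'|=o(R),\qquad E_2:=\sum\bar z|z-z'|=o(L).\tag{16}$$
Fix $\epsilon'>0$ and let $\xi=(|w-w'|-\epsilon'w)_+$. By (10), $\sum_j\xi_s(j)$ decays exponentially for $s<S'-1$, while $\xi_{S'-1}\le p_{S'-1}$. So $\sum\xi\le C_{\epsilon'}$ and $E_1\le C\epsilon'R+C_{\epsilon'}$. This proves the first claim.

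Since $z/w$ is nonincreasing in $w$,
$$\bar w|z-z'|\le\bar z|w-w'|.\tag{17}$$
Hence $|z-z'|\le\epsilon'\bar z+(\theta\xi\wedge z_*)$. Splitting the lags at any fixed $s_0$ gives
$$\sum(\theta\xi\wedge z_*)^2\le C(s_0)+C_{\epsilon'}\theta e^{-c_{\epsilon'}s_0}+\theta^2Q_{S'-1}.$$
As $\theta\le CL$ and $s_0$ is arbitrary, this sum is $o(L)$. Cauchy–Schwarz now gives $E_2\le C\epsilon'L+o(L)$, which proves (16).

**Upper tail.** Abbreviate $\langle v,M_{n-s}(j)\rangle$ to $M$, and write $X_n^w=\theta^{-1}\sum zM+\sum(w-z/\theta)M$. By (13) and (16), outside an event of conditional probability at most $e^{-(1+\epsilon/2)L}$,
$$\sum zM\le(1+\epsilon/2)L+\sum\lambda_j(z)+o(L).$$
The weights $w-z/\theta=(w-z_*/\theta)_+$ have total variation in time at most $E_1/z_*$. Decompose them into their level sets, and apply the path bound preceding (5) to each time interval. This gives, deterministically,
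$$\sum(w-z/\theta)M\le\sum g_j^+(w-z/\theta)+CE_1.$$
By convexity and the choice of $z_*$, we have $g_j^+(\theta w-z)\le(1+\epsilon/2)(\lambda_j(\theta w)-\lambda_j(z))$. Adding the two parts gives $X_n^w\le(1+\epsilon/2+o(1))R$, as required.

**Lower tail.** Work conditionally on $\mathcal F_{n-S'}$, under the law $\tilde{\mathbb P}$ with tilts $zv$. For the kernel $P_{j,zv}$, the stationary mean of $M$ is $\lambda_j'(z)$. Solving the Poisson equation for this kernel gives
$$M=\lambda_j'(z)+\tilde M+\psi_{j,z}(Y_{k-1}(j))-\psi_{j,z}(Y_k(j)),\qquad k=n-s.$$
Here $\tilde M$ is a bounded $\tilde{\mathbb P}$-martingale difference. The centered solution $\psi_{j,z}$ is smooth on $[0,z_*]$. Moreover $\psi_{j,0}=0$, because $M$ is already a martingale difference at $z=0$.

Sum by parts, and use (17) for the second identity:
$$\sum zM=\sum z\lambda_j'(z)+\sum z\tilde M+O(E_2),$$
$$X_n^w=\sum w\lambda_j'(z)+\sum w\tilde M+O(E_1).$$
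The agents remain independent under $\tilde{\mathbb P}$. So the two martingale sums have variances $O(L)$ and $O(\|w\|_2^2)=o(R^2)$. By (15), $\sum I_j(z)\le L$ and $\sum w\lambda_j'(z)\ge(1-\epsilon/4)R$.

By (12) and Chebyshev's inequality, with $\tilde{\mathbb P}$-probability at least $1/2$ we have both
$$X_n^w\ge(1-\epsilon/3)R\qquad\text{and}\qquad\ln(d\tilde{\mathbb P}/d\mathbb P)\le(1+o(1))L.$$
The first event therefore has conditional $\mathbb P$-probability at least $e^{-(1+o(1))L}$. Finally, apply this with $(1-\epsilon/2)L$ in place of $L$. The definition gives $R^w((1-\epsilon/2)L)\ge(1-\epsilon/2)R^w(L)$, and the lemma follows. ∎

### 6.4 Proof of Lemma 4.1

For $k\le n$, write $Z_k=Z_k'+Z_k''+O(\alpha_k)$. Here $Z_k'$ contains the terms of $(\mathcal Tg)_k$ with lag below $S$, and $Z_k''$ contains the rest.

**Long lags.** Let $\tau=\sum_{s\ge S}e^{-c\alpha_ns}(s+1)^{-\nu/2}$. In case (a), $\tau\le CN^{-c}$. In case (b), $\tau\le C(1+\delta\ln N)$.

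By (9) and (11), $\|Z_k''\|_q\le C\alpha_k(1+\sqrt{q\tau})$, with $C$ independent of $q$. Take $q=\ln n$ and apply the inequalities of Minkowski and Markov. Then, w.h.p.,
$$|Z_n''(o)|+\sum_k(\Phi_{k,n}|Z_k''|)(o)\le C\alpha_n(1+\sqrt{\tau\ln n}).$$

**Short lags inside the drift.** Let $\Gamma_k=(\Phi_{k,n}|Z_k'|)(o)$, and put $\mathcal F_k=\mathcal F_0$ for $k<0$. By (11), the $L^q$ norm of $\Gamma_k$ conditional on $\mathcal F_{k-S}$ is at most $C_q\hat c_{n-1-k}\rho_n$. In particular, $\sum_k\mathbb E[\Gamma_k\mid\mathcal F_{k-S}]\le C\rho_n$.

Along each residue class modulo $S$, the variables $\Gamma_k-\mathbb E[\Gamma_k\mid\mathcal F_{k-S}]$ are martingale differences. Burkholder's inequality and Cauchy–Schwarz bound the $L^q$ norm of their total by $C_q\sqrt{S\alpha_n}\,\rho_n$. This is negligible, since $S\alpha_n\le CN^{-\delta}$.

With (14), we conclude that, w.h.p.,
$$|x_n(o)-Z_n'(o)|\le C\big(\rho_n+\alpha_n\sqrt{\tau\ln n}\big).\tag{18}$$

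**Passing to $X_n$.** For $s<S$, we have $|c_{n-1-s,n}-\alpha_n|\le C\alpha_nN^{-\delta}$. By (11), replacing these coefficients by $\alpha_n$ changes $Z_n'(o)$ by a negligible term.

It remains to replace $g$ by $M$. Let $w$ be the weights of $X_n$, and take $\theta,R$ from Lemma 4.3 with $L=\ln N$. By (4) and summation by parts, the difference is a weighted sum of the variables $\langle v,\bar g_j(Y_k(j))\rangle$. Its weights have absolute value $|w-w'|\le\epsilon'w+\xi$, with $\xi$ as in Section 6.3.

Split these weights into two parts. The first accounts for $\xi$ and for the cells with $\theta w>1$. By (15), its $\ell^1$ norm is at most $C_{\epsilon'}+C\epsilon'R$. The second has squared $\ell^2$ norm at most
$$\epsilon'^2\sum_{\theta w\le1}w^2\le C\epsilon'^2R/\theta\le C\epsilon'^2R^2/L.$$
By (11) with $q=\ln n$, the difference is w.h.p. at most $C_{\epsilon'}+C\epsilon'R$.

In case (a), the bound (18) is $O(\alpha_n)$, while $R\le R_N\to\infty$. In case (b), it is at most $C\sqrt\delta\,\alpha_n\ln N$ for large $N$, while $R\le C\ln N$. Taking $\epsilon'$ small completes the proof. ∎

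### 6.5 Proof of Theorem 2.1(c)

Here $b=0$ and $\rho_n\asymp\alpha_n^{1/2+\nu/4}$. So $\alpha_n\le Cn^{-\beta}\rho_n$, with $\beta=\gamma(2-\nu)/4$.

By $\mathcal A_3$ and (3), the operator norm of $I-\alpha_lA$ is at most $1-a\alpha_l$ for $l\ge n_0$. Define $\mathcal T_A$ like $\mathcal T$, with $\alpha_k\Psi_{k,n}$ in place of $c_{k,n}$. These weights have norm at most $c_{k,n}$ and increments at most $C\alpha_kc_{k,n}$. So Lemma 6.1 holds for $\mathcal T_A$, and $\sigma_n\le C\rho_n$. The lags $s\le c/\alpha_n$, where $\Psi_{k,n}$ is close to $I$, give $\sigma_n\ge c\rho_n$.

The spectrum of $W$ on $\ell^2$ lies in $[2\omega-1,1]$. Thus $\|W^l(W-I)\|_{2\to2}\le C/(l+1)$. Taking $l=\lfloor s/2\rfloor$ and using (2) gives
$$\|W^{s+1}(i,\cdot)-W^s(i,\cdot)\|_2\le C(s+1)^{-1-\nu/4}.\tag{19}$$

**Linearization.** By (11) and (19), $\|Z_{n+1}-Z_n\|_q\le C_q\alpha_n$. By Lemma 6.2 and (1), both $x_{n+1}-x_n$ and $(W-I)x_n$ then have $L^q$ norm at most $C_qn^{-\beta}\rho_n$. Rewrite (1) as
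$$x_{n+1}=(I-\alpha_nA)Wx_n+\alpha_n(M_{n+1}+u_n),$$
$$u_n=[\bar g(Y_n)-\bar g(Y_{n+1})]+G(x)_n+[h(x_n)+Ax_n]+A(W-I)x_n.$$
Each of the four terms has a negligible image under $\mathcal T_A$. For the first, use summation by parts, (11) and (19). For the second, use Lemma 6.1. For the third, use $|h(x)+Ax|\le C|x|^{1+\eta}$ and Lemma 6.2. The fourth was just bounded. Hence, a.s.,
$$\mathrm{err}_n=\tilde X_n+O(\rho_n),\qquad\tilde X_n=\sum_{k=n_0}^{n-1}\sum_j\alpha_kp_{n-1-k}(j)\langle v,\Psi_{k,n}M_{k+1}(j)\rangle.$$

**Moderate deviations.** Let $\tilde X_{k_0,n}$ and $\sigma_{k_0,n}^2$ be the sums defining $\tilde X_n$ and $\sigma_n^2$, restricted to $k\ge k_0\ge n_0$. Suppose $\sigma_{k_0,n}\ge\sigma_n/2$; note that $\sigma_{n_0,n}\sim\sigma_n$.

For fixed real $u$, let $z$ be the weights of $u\sqrt{\ln t_n}\,\tilde X_{k_0,n}/\sigma_{k_0,n}$. Then $\|z\|_2^2\le C\ln n$. By (9) and (19), both $\max|z|$ and the $\ell^2$ norm of the time increments of $z$ are at most $Cn^{-\beta}\sqrt{\ln n}$. So $E(z)$ and $\sum|z|^3$ tend to zero, and the right side of (13) is $\frac12u^2\ln t_n+o(1)$.

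The Gärtner–Ellis theorem [12] now gives, for $u>0$ and uniformly in the conditioning,
$$\mathbb P\big(\tilde X_{k_0,n}\ge u\sigma_{k_0,n}\sqrt{2\ln t_n}\mid\mathcal F_{k_0}\big)=t_n^{-u^2+o(1)}.\tag{20}$$

**Upper bound.** Let $n<n'$, and suppose $y=\alpha_n(n'-n)$ is small. We claim that the weights of $\tilde X_{n'}-\tilde X_n$ have $\ell^2$ norm at most $C\rho_ny^{\beta'}$, where $\beta'=(2-\nu)/12$.

Times $k\ge n-y^{1/3}/\alpha_n$ contribute at most $C\rho_n^2y^{(2-\nu)/6}$ to the squared norm, by (2) and (9). At earlier times, $\Psi_{k,n'}=(I+O(y))\Psi_{k,n}$, and (19) gives $\|p_{s+n'-n}-p_s\|_2\le Cy^{2/3}(s+1)^{-\nu/4}$. This proves the claim.

Fix a small $\epsilon>0$ and let $n_\ell=\min\{n:t_n\ge\epsilon\ell\}$. By (20) and Borel–Cantelli, the limsup in (c) along $(n_\ell)$ is at most $1$.

The increments of $\tilde X$ are sub-Gaussian, and $n_{\ell+1}-n_\ell\le C\epsilon/\alpha_{n_\ell}$. By Dudley's inequality [21, Theorem 8.1.6], with probability at least $1-2e^{-u^2}$,
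$$\max_{n_\ell\le n\le n_{\ell+1}}|\tilde X_n-\tilde X_{n_\ell}|\le C\epsilon^{\beta'}\rho_{n_\ell}(1+u).$$
Since $\sigma_{n_0,n}$ is a seminorm of the weights, the claim also gives $\sigma_n/\sigma_{n_\ell}=1+O(\epsilon^{\beta'})$ on these blocks. Take $u=\sqrt{2\ln\ell}$, apply Borel–Cantelli, and let $\epsilon\to0$.

**Lower bound.** Now let $n_\ell=\min\{n:t_n\ge B\ell\}$ with $B$ large. If $\gamma<1$, then $\alpha_{n_\ell}(n_\ell-n_{\ell-1})\to B$. If $\gamma=1$, then $n_{\ell-1}/n_\ell\to e^{-B/\alpha_0}$.

In either case, (9) shows that the weights of $\tilde X_{n_\ell}$ with $k<n_{\ell-1}$ eventually have norm at most $\epsilon_B\rho_{n_\ell}$, where $\epsilon_B\to0$ as $B\to\infty$. By Azuma's inequality and Borel–Cantelli, their contribution is eventually at most $C\epsilon_B\rho_{n_\ell}\sqrt{\ln\ell}$ in absolute value.

For $u<1$, the probabilities in (20) with $(k_0,n)=(n_{\ell-1},n_\ell)$ have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, these events occur infinitely often. Let $u\to1$ and $B\to\infty$. ∎

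### 6.6 Proof of Theorem 2.1(d)

Let $T=\lfloor\ln\ln n/(2\ln(1/\omega))\rfloor$. Lemma 6.2 with $\nu=0$ gives $\|x_k\|_q\le C_q\sqrt{\alpha_k}$. Also, $\sum_{s<T}W^sb=f-W^Tf$ is bounded. Unrolling (1) and applying Borel–Cantelli gives, a.s.,
$$\mathrm{err}_n=\langle v,(W^Tx_{n-T})(o)\rangle+\alpha_n\sum_{s<T}\sum_jp_s(j)\langle v,g_j(Y_{n-s}(j))\rangle+O(\alpha_n).$$
The supports of the $p_s$ are nested, so the double sum involves at most $\omega^{-T}\le\sqrt{\ln n}$ agents.

The first term is $\mathcal F_{n-T}$-measurable. If it is nonnegative, consider the event that each of these agents takes a shortest path to a cycle of mean $g_j^+$ and then follows that cycle. If it is negative, use the corresponding cycles for $-v$. In both cases, the event has conditional probability at least $e^{-CT\sqrt{\ln n}}=n^{-o(1)}$.

On this event, summation by parts and (10) show that the double sum has the sign of the first term and absolute value at least $cT-C\sqrt T$. Along $n=\ell^2$, the windows $(n-T,n]$ are eventually disjoint, and the conditional probabilities have an infinite sum. By Lévy's lemma, $|\mathrm{err}_n|\ge c\alpha_n\ln\ln n$ infinitely often. ∎
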